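# The Complexity of Graded Modal Logic over Transitive Frames that Omit a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded modal logic extends ordinary modal logic with operators that count accessible worlds. Over transitive frames, its satisfiability problem is NExpTime-complete. We ask how far the frames must be restricted before this complexity falls. Given a finite tree $T$, we consider the transitive frames whose order of clusters contains no copy of $T$. Frames of bounded depth, frames of bounded width and interval orders all arise in this way. With numerical subscripts coded in binary, we determine the complexity for every finite tree, except those whose part above the first branching point is one of two particular five-point forests. The problem is NP-complete for an explicit list of trees, PSpace-complete for one tree, and NExpTime-complete for all the others that we cover. Some of the NExpTime-complete cases, interval orders among them, become NP-complete when subscripts are coded in unary.

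## I. Introduction

In *graded modal logic* [4], the modal operators can count. The formula $\Diamond_{\ge C}\varphi$ says that at least $C$ accessible worlds satisfy $\varphi$, and $\Diamond_{\le C}\varphi$ says that at most $C$ do. Subscripts are coded in binary unless we say otherwise. We write Rfl, Ser and Tr for the classes of reflexive, serial and transitive frames. Throughout, $\mathcal F$ is a subset of $\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$ that contains Tr.

Over arbitrary frames, satisfiability is PSpace-complete with or without counting [12], [16]. Over transitive frames, ordinary modal logic is still PSpace-complete [12]. For the graded language, Kazakov and Pratt-Hartmann proved the following.

**Theorem 1** ([9]). *Satisfiability for graded modal logic over $\bigcap\mathcal F$ is NExpTime-complete. Over the symmetric frames in $\bigcap\mathcal F$, it is NP-complete. Both statements hold under unary and under binary coding.*

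The two halves of this theorem lie at opposite ends of a scale. A transitive frame is a partial order of clusters, called its *skeleton*. In the first half the skeleton is unrestricted, and in the second it has no two comparable points. Many familiar transitive modal logics lie in between, and restrict the length or the branching of the skeleton. We would like to know which of these restrictions make counting cheap.

A *tree* is a finite partial order with a least point, in which the predecessors of each point form a chain. A *forest* is a disjoint union of trees. A *copy* of a partial order always means an induced suborder isomorphic to it. A transitive frame *omits* $T$ if its skeleton contains no copy of $T$. We denote by $\mathrm{Sat}(\mathcal F,T)$ the satisfiability problem for graded modal logic over the frames in $\bigcap\mathcal F$ that omit $T$.

The *stem* of a tree is the chain of those points that are comparable with every point. The other points form its *crown*, which is either empty or a forest with at least two components. We write $+$ for disjoint union, and use the following names:

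- $\mathbf k$ is the chain with $k$ points;
- $S_m$ is the *star* consisting of one point below $m$ incomparable points, and $V=S_2$;
- $Y$ consists of one point below a copy of $V$;
- $F$ consists of one point below a copy of $\mathbf 2+\mathbf 1$.

An empty crown gives the frames of bounded depth. With a one-point stem, an antichain as crown gives the frames of bounded width, and the crown $\mathbf 2+\mathbf 2$ gives the frames whose rooted parts have an interval order as skeleton. In general, the transitive frames omitting a tree $T$ with root $r$ are exactly those over which the ordinary modal formula

$$p_r\wedge\boxdot\bigwedge_{s<t}(p_s\to\Diamond p_t)\wedge\boxdot\bigwedge_{s\not\le t}(p_s\to\boxdot\neg p_t)$$

is unsatisfiable, where $\boxdot\psi$ abbreviates $\psi\wedge\Box\psi$. They are therefore the frames of a subframe logic in the sense of Fine [5].

Our main result is a trichotomy.

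**Theorem 2.** *Let $T$ be a tree with at least two points, with a stem of $c$ points and crown $G$. Suppose that $G$ is neither $V+\mathbf 1+\mathbf 1$ nor $F+\mathbf 1$. Then, under binary coding, $\mathrm{Sat}(\mathcal F,T)$ is*

1. *NP-complete if $G$ is empty, an antichain, $S_m+\mathbf 1$ for some $m\ge1$, or $\mathbf 2+\mathbf 1+\mathbf 1$;*
2. *PSpace-complete if $G=\mathbf 3+\mathbf 1$ and $c=1$;*
3. *NExpTime-complete in all other cases.*

The proof occupies Sections III–V. We do not determine the complexity for the two excluded crowns: there we know only that the problem is NP-hard and in NExpTime.

Theorem 1 might suggest that counting is harmless whenever ordinary modal logic is in NP, and that the coding of subscripts is immaterial. Both suggestions are false.

**Theorem 3.** *Let $T$ have a one-point stem and a non-empty crown that is a disjoint union of chains with at most two points each. Then, under unary coding, $\mathrm{Sat}(\mathcal F,T)$ is NP-complete.*

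We prove this in Section IV. For the crowns $\mathbf 2+\mathbf 2$ and $\mathbf 2+\mathbf 1+\mathbf 1+\mathbf 1$, binary coding thus raises the complexity from NP to NExpTime. These two classes are known to differ.

It follows that our lower bounds cannot come from the construction of [9], whose subscripts are at most 1. We use large subscripts in two ways. To see the first, suppose that

$$\Diamond_{=100}\,p\wedge\Diamond_{=50}(p\wedge q)\wedge\Diamond\bigl(\Diamond_{=99}\,p\wedge\Diamond_{=49}(p\wedge q)\bigr)$$

holds at a world $w_0$ of a transitive structure. A witness for the last conjunct sees all but one of the $p$-worlds seen by $w_0$, and the missing world satisfies $q$. So a world can prescribe the properties of a world that it does *not* see. This lets us grow exponentially large trees inside very dense orders. The second device is to store a number as the size of a cluster, and to use it as a threshold that varies from world to world.

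Counting over transitive relations has been studied further in the presence of role hierarchies [10], nominals [8] and converse modalities [1]. Those papers enrich the language, whereas we vary the frames. Michaliszyn and Otop [13] allow any universally definable class of transitive frames, and obtain a NExpTime upper bound for ordinary modal logic. Other logics in which the coding of numbers affects complexity appear in [8] and [15]. Our NExpTime upper bound adapts the argument of [9] and Fine's selection of maximal points [5]. Our NP upper bounds use sparse solutions of integer programs [3], as do the algorithms of [11] and [14]. The use of a cardinality bound to make addresses unique is taken from Tobies [15].

## II. Preliminaries

Formulas are built from proposition letters by the Boolean connectives and the operators $\Diamond_{\ge C}$ and $\Diamond_{\le C}$. We write $\Diamond_{=C}\psi$ for $\Diamond_{\ge C}\psi\wedge\Diamond_{\le C}\psi$, and $\|\varphi\|$ for the size of $\varphi$. All frames are transitive. A world *sees* the worlds accessible from it.

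Two worlds lie in the same *cluster* if they are equal or see each other. For distinct clusters, $x<y$ means that the worlds of $x$ see those of $y$. We then say that $y$ is *above* $x$. This order is the skeleton. The skeleton of a subframe embeds in that of the frame, so subframes of a frame omitting $T$ also omit $T$.

By passing to a generated subframe, we see that seriality can be imposed by the conjunct $\boxdot\Diamond\top$. All our model transformations preserve reflexivity, and all our algorithms can check it. In our reductions, positive instances have reflexive models, and the converse implications never use reflexivity or seriality. We may therefore ignore $\mathcal F$ from now on.

For the upper bounds, fix a formula $\varphi$. After rewriting, we may assume that its modal subformulas are $\Diamond_{\ge C_i}\pi_i$ for $1\le i\le\ell$, where $\ell\ge1$ and $1\le C_i\le N$. A *type* is a truth assignment to the subformulas of $\varphi$ that respects the Boolean connectives. Suppose each world of a frame has been given a type, and call a world a *$\psi$-world* if its type makes $\psi$ true. We call the result a *model* if there is a $\varphi$-world and, for all $w$ and $i$,

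$$w\text{ is a }\Diamond_{\ge C_i}\pi_i\text{-world}\iff w\text{ sees at least }C_i\ \pi_i\text{-worlds}.\tag{1}$$

By structural induction, $\varphi$ is satisfiable over a frame exactly when it has a model over that frame.

All worlds of a cluster $x$ satisfy the two sides of (1) for the same set of indices $i$, which we denote by $M(x)$. If $x<y$, then $M(x)\supseteq M(y)$. The *content* of a finite set of worlds is the vector in $\mathbb N^\ell$ whose $i$th entry is its number of $\pi_i$-worlds.

**Lemma 1** (Eisenbrand and Shmonin [3]). *Let $X\subseteq\mathbb Z^d$ be finite, with all entries at most $K\ge1$ in absolute value. Every non-negative integer combination of vectors in $X$ is such a combination of at most $2d\log_2(4dK)$ of them.*

By Lemma 1, a finite cluster can be replaced by one with the same content and only polynomially many different types, retaining any one chosen world. Also, deleting all but $N$ of the worlds of one type from a cluster does not affect (1). We shall therefore always assume that each cluster of a finite model has a description of polynomial size, in which multiplicities are written in binary.

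## III. Arbitrary crowns

### A. Membership in NExpTime

The construction in [9] adds and removes edges, which may create a copy of $T$. We need a version that only deletes points from the skeleton.

**Lemma 2.** *If $\varphi$ has a model, then it has a model with at most $(\ell N+1)^{2\ell+1}$ worlds whose skeleton embeds in that of the first.*

*Proof.* **Stage 1: a finite model.** Let $k_i(w)$ be the minimum of $C_i$ and the number of $\pi_i$-worlds seen by $w$. Call $(k_1(w),\dots,k_\ell(w))$ the *profile* of $w$. Profiles cannot increase along the accessibility relation. Let $E(w)$ be the set of worlds seen by $w$ that have the same profile as $w$.

A type is *free* for $w$ if $k_i(w)=C_i$ for every $\pi_i$ that it makes true. Call $w$ *final* if $E(w)$ is included in the cluster of $w$. Call $w$ *open* if the types of all worlds in $E(w)\cup\{w\}$ are free for $w$.

If $w$ is not final, then $E(w)$ contains a final or open world. Indeed, if all types in $E(w)$ are free for $w$, then every member of $E(w)$ is open. Otherwise $E(w)$ contains a $\pi_i$-world $u$ with $k_i(w)<C_i$. Every member of $E(u)$ then sees the same $\pi_i$-worlds as $w$, and so sees $u$. Hence $u$ is final.

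To each cluster containing an open world $v$, add $N$ new worlds of every type occurring in $E(v)$, and make the cluster reflexive. By freeness, no profile changes. So we still have a model, with the same skeleton. Now, if $v$ is final or open and $k_i(v)=C_i$, then $v$ sees $C_i$ $\pi_i$-worlds, each of which lies in the cluster of $v$ or has a smaller profile.

To *process* a world $w$, choose a final or open world $v\in E(w)\cup\{w\}$. Select $w$, $v$ and witnesses for $v$ as just described, and then process those witnesses that have smaller profiles. Starting from a $\varphi$-world, this selects finitely many worlds. Each of them sees enough selected witnesses, and no count has increased. So they form a finite model.

**Stage 2: a small model.** Start from a finite model. For each cluster $x$ and each $i\in M(x)$, list the $\pi_i$-worlds seen from $x$ so that worlds in higher clusters come first. Call the first $C_i$ of them the *$i$-witnesses* for $x$. If an $i$-witness lies in the cluster $y$, then fewer than $C_i$ $\pi_i$-worlds lie in clusters above $y$. Hence $i\notin M(z)$ for all $z>y$.

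Take a $\varphi$-world and close under witnesses. This gives a model. Consider a chain $x_0<x_1<\cdots$ in which $x_{j+1}$ contains an $i_j$-witness for $x_j$. We have shown that $i_j\ne i_{j'}$ whenever $j'\ge j+2$. So the chain has at most $2\ell$ steps. Each cluster has at most $\ell N$ witnesses, and the bound follows. ∎

**Corollary 1.** *For every tree $T$, the problem $\mathrm{Sat}(\mathcal F,T)$ is in NExpTime.*

### B. NExpTime-hardness

An *exponential tiling problem* is given by a finite set of colours with horizontal and vertical constraints. An instance consists of a number $n\ge1$, in unary, and the colours of the first few cells. The question is whether these extend to a colouring of the $2^n\times2^n$ grid that respects the constraints. We fix such a problem that is NExpTime-complete [2].

It is convenient to colour edges rather than cells. Wrap the grid into a torus. There are $E=2\cdot4^n$ edges, each of which is a side of exactly two cells. A quadruple of colours, one for each side of a cell, is *admissible* for that cell if:

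- its east and north colours agree (this is to be the colour of the cell);
- this colour agrees with the initial condition;
- this colour is compatible with the west colour, unless the cell is in the first column, and with the south colour, unless the cell is in the first row.

The instance is positive exactly when the edges can be coloured so that each cell receives an admissible quadruple.

We let worlds carry bit strings by means of proposition letters. Any polynomial-time condition on the bits carried by one world can be expressed, using auxiliary letters, by a propositional formula of polynomial size. We state such conditions in words.

A *schedule* is a sequence of steps, leading from level 0 to a last level. It consists of $2n+2$ *branching* steps, possibly interspersed with *copying* steps, followed by one *merging* step. Each step is declared *positive* or *negative*.

Worlds may carry a level, a *kind* (0 or 1) and a *label*. A label is a bit string of fixed length, whose $t$th bit is given by the letter $b_t$. A *node* is a world that has a level and whose label begins with 1. Except on the last level, the rest of the label encodes an *address* and a quadruple of colours. An address is a bit string, whose first $2n$ bits name a cell and whose next two bits name a side.

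A node not on the last level also carries *requests*. These are labels for nodes on the next level, subject to the following rules.

- At a branching step, a node with address $\alpha$ requests a node of kind 0 with address $\alpha0$, and a node of kind 1 with address $\alpha1$.
- At a copying step, it requests one node of kind 0 with address $\alpha$.
- If a requested address has at least $2n$ bits, the requested quadruple is admissible for its cell. If the requesting node's address already has at least $2n$ bits, the requested quadruple is the node's own.
- At the merging step, a node requests one node of kind 0. The requested label encodes the edge named by the node's address, and the colour that its quadruple gives to that edge.

Consider a level $j\ge1$ and a kind requested on it, and let $\rho$ be the formula saying that a world has this level and kind. Put $K=E$ if $j$ is the last level. Otherwise put $K=2^a$, where $a$ is the length of the addresses on level $j-1$.

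Our formula $\Phi$ says that a node of level 0 with empty address is accessible. For each such $\rho$, it has the conjunct

$$\Diamond_{=2K}\,\rho\wedge\bigwedge_t\Diamond_{=K}(\rho\wedge b_t).\tag{2}$$

It also says that every accessible node obeys the rules above, and has its requests honoured. Suppose a node requests the label $\lambda$ for a $\rho$-world. At a positive step, we require that it sees a $\rho$-world, and that all $\rho$-worlds it sees have label $\lambda$. At a negative step, we require

$$\Diamond_{=2K-1}\,\rho\wedge\bigwedge_t\Diamond_{=K-\lambda[t]}(\rho\wedge b_t).\tag{3}$$

Here each of the final conjuncts abbreviates a case distinction on the bit $\lambda[t]$. For schedules of polynomial length, $\Phi$ can be computed in polynomial time.

**Lemma 3.** *If $\Phi$ is satisfiable over a transitive frame, then the instance is positive.*

*Proof.* Let $\Phi$ hold at $w_0$, and let $x$ be a node seen by $w_0$. We claim that each label requested by $x$ is carried by a node seen by $w_0$. At a positive step, this follows from transitivity. At a negative step, (2), (3) and transitivity show that exactly one $\rho$-world is seen by $w_0$ but not by $x$, and that its label is $\lambda$.

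So for each cell we can choose a node whose address is that cell. Its quadruple is admissible. Following requests, we find, for each side of the cell, a node on the last level carrying that edge and its colour in the quadruple.

Thus all $E$ edges occur on the last level. By (2) for the first bit, $w_0$ sees only $E$ nodes on that level. So each edge occurs once, and the chosen quadruples agree on their common edges. ∎

Conversely, an admissible colouring of the edges yields a *standard model* of $\Phi$. Take a root $w_0$. Take one node for each address on each level before the last, and one node for each edge on the last level, labelled according to the colouring. The *children* of a node are the nodes that it requests. For each node on a level $j\ge1$, add a *dummy* with the same level and kind and the complementary label. Dummies are not nodes, and have neither parents nor children.

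Every world sees itself, and $w_0$ sees every world. A world on level $j$ sees all worlds on levels $j+2$ and above. On level $j+1$, it sees exactly its children if the step is positive, and exactly the other worlds if the step is negative. There are no further edges. This relation is transitive, and $\Phi$ holds at $w_0$.

**Lemma 4.** *Suppose all steps are negative, and there are no copying steps. Let $G$ be a disconnected forest, not an antichain, that has a copy in the standard model. Then $G$ is one of*

$$S_m+\mathbf 1,\quad S_m+\mathbf 1+\mathbf 1,\quad \mathbf 2+\mathbf 2,\quad V+\mathbf 2,\quad V+V,\quad \mathbf 3+\mathbf 1,\quad Y+\mathbf 1,\quad F+\mathbf 1.$$

*Proof.* The copy does not contain $w_0$. Two other worlds are incomparable only if they are on the same level, or are parent and child. A world has at most two children. It has at most one parent, unless it is a node on the last level. In that case it has two parents, which have no other children and are not siblings.

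Let $A$ be a component of $G$ with at least two points. Let its root $x$ be on level $j$, and let $B$ be the rest of $G$. Then $B$ lies on levels $j$ and $j+1$, and $A$ lies on levels $j$ to $j+2$.

**Case 1:** $A$ contains a point $z$ on level $j+2$. Every point of $B$ is a child of $x$ and a parent of $z$, so $B$ has a single point $u$. All points of $A$ on level $j+2$ are children of $u$. Since $A$ is a tree, at most one of its points on level $j+1$ is below $z$. Any other is a second parent of $z$.

If $A$ contains no second parent of $z$, then $A$ is $\mathbf 2$, $\mathbf 3$, $V$ or $Y$. If it does, then $z$ is the only child of $u$, and $A$ is $V$ or $F$.

**Case 2:** $A$ lies on levels $j$ and $j+1$, so that $A=S_m$. Each point of $B$ is either a child of $x$ or a common parent of the $m$ leaves. If only one of these sorts occurs, then $B$ is $\mathbf 1$ or $\mathbf 1+\mathbf 1$.

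If both occur, then $m\le2$. A point $u$ of the second sort is below every point $y$ of the first: otherwise $y$ would have two parents, one of which has two children. Since $B$ is a forest, there is only one such $u$. So each of $A$ and $B$ is $\mathbf 2$ or $V$. ∎

**Lemma 5.** *Suppose that every branching step is positive and is followed by one negative copying step, that there are no other copying steps, and that the merging step is positive. Then the standard model omits $S_3+\mathbf 1+\mathbf 1$.*

*Proof.* Suppose there is a copy, with the root $x$ of the star on level $j$. Its isolated points $u,u'$ are on levels $j$ or $j+1$.

Suppose the step from level $j$ is negative. Then each world on level $j$ is below all but at most one of the worlds on higher levels. So $u$ and $u'$ are not on level $j$, and they cannot both be on level $j+1$.

Suppose the step is positive. Then $x$ sees at most two worlds on level $j+1$, so some leaf $z$ is on a higher level. Hence $z$ is on level $j+2$, and $u,u'$ are on level $j+1$. The step between these levels is a negative copying step, so $z$ is above $u$ or $u'$. This is a contradiction. ∎

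A frame that omits $G$ omits every tree with crown $G$. Lemmas 3–5 therefore give:

**Corollary 2.** *$\mathrm{Sat}(\mathcal F,T)$ is NExpTime-hard if the crown of $T$ is not empty, not an antichain, and not one of*

$$S_m+\mathbf 1,\quad \mathbf 2+\mathbf 1+\mathbf 1,\quad V+\mathbf 1+\mathbf 1,\quad F+\mathbf 1,\quad \mathbf 2+\mathbf 2,\quad V+\mathbf 2,\quad V+V,\quad Y+\mathbf 1,\quad \mathbf 3+\mathbf 1.$$

## IV. The NP-complete cases

In this section we prove the first part of Theorem 2, and Theorem 3. NP-hardness is inherited from propositional logic, since a single reflexive world omits $T$. The word "polynomial" refers to $\|\varphi\|$, and the polynomial may depend on $T$.

### A. Succinct models

Under binary coding, models may need exponentially many clusters, so our certificates must describe them succinctly.

A *decomposition of order $p$* of a finite model consists of sets of clusters $D_1,\dots,D_p$, an index $\sigma(x)\le p$ for each cluster $x$, and a partition of the clusters into *blocks* of size at most $p$. We require that

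$$x<y\iff y\in D_{\sigma(x)}\qquad\text{whenever }x,y\text{ are in different blocks.}\tag{4}$$

**Lemma 6.** *Suppose that every formula with a model omitting $T$ has such a model with a decomposition of polynomial order. Then $\mathrm{Sat}(\mathcal F,T)$ is in NP.*

*Proof.* A *certificate* is a list of blocks, each with a multiplicity in binary. For each block it gives the clusters, their order, their indices and their memberships in the sets $D_j$. It describes the structure obtained by taking the stated number of copies of each block, and relating different copies according to (4).

Let $k=\max(3,|T|)$. To check that this relation is a partial order omitting $T$, it suffices to inspect $k$ copies of each block. Condition (1) is checked by arithmetic. So certificates can be verified in polynomial time.

Now take a model omitting $T$ with a decomposition of polynomial order $p$. A *pattern* consists of a set $J$ of at most $k$ indices, and a description of at most $k$ clusters from one block. The description gives their order, their indices, and their memberships in the sets $D_j$ with $j\in J$. There are polynomially many patterns.

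Call a block *rare* if it realizes a pattern that is realized in fewer than $k$ blocks. Also declare rare one block containing a $\varphi$-world. There are polynomially many rare blocks, and we keep one copy of each.

To each other block, assign the vector that lists, for every $j$, the content of its intersection with $D_j$. By Lemma 1, we can choose polynomially many of these blocks, with multiplicities, so that the total content of each $D_j$ is unchanged. The content seen from a cluster $x$ is the total content of $D_{\sigma(x)}$, plus a correction that depends only on the block of $x$. So (1) is preserved. It remains true when multiplicities larger than $N+1$ are reduced to $N+1$.

Consider any $k$ or fewer clusters of the new structure, and let $J$ be the set of their indices. Group them according to the copies of blocks in which they lie. A group that is not in a rare block has a pattern realized in at least $k$ old blocks. So we can realize the groups in pairwise different old blocks, leaving those in rare blocks where they are. By (4), this embeds the chosen clusters in the old skeleton. Hence the new relation is a partial order omitting $T$. ∎

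### B. Membership in NP

Let $T$ be as in the first part of Theorem 2, and suppose that $\varphi$ has a model omitting $T$. Two clusters are *twins* if they have the same clusters above them, the same clusters below them, and are isomorphic, types included.

By Lemma 2, there is a finite model omitting $T$ that has a $\varphi$-world in a least cluster, its *root*. Choose one with the fewest twin classes, and let $P$ be the partial order of these classes.

For an antichain $B\subseteq P$ and a point $x\in P$, put $B(x)=\{y\in B: x<y\}$. Suppose that $B$ does not contain the root. Suppose also that there is a set $R\subseteq P$ of polynomial size such that every non-empty $B(x)$ equals $B(r)$ for some $r\in R$.

By Lemma 1, we can then change the number of twins in each class of $B$ so that only polynomially many classes remain non-empty, while the total content of every $B(r)$ stays the same. This preserves (1). We call the operation *thinning* $B$. If the result omits $T$, then $B$ has polynomial size, by minimality.

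The *height* of a point is the largest size of a chain ending in it. A point is *low* if its height is at most $c$, and *high* otherwise. The *cone* of a point $s$ of height $c$ consists of everything above $s$. Every high point lies in a cone, and no cone contains a copy of $G$. We use these terms for clusters as well as for twin classes.

**Lemma 7.** *$P$ has polynomially many low points. In particular, there are polynomially many cones.*

*Proof.* We argue by induction on the height $h$, for $2\le h\le c$. Thin the set $B$ of points of height $h$, taking for $R$ the points of smaller height.

Two twins in a copy of $T$ are incomparable. So they belong to its crown, and are high. A copy of $T$ in the thinned model would therefore use at most one cluster from each class in $B$, and would already occur in the old model. ∎

**Lemma 8.** *If $G$ is empty, an antichain or $S_m+\mathbf 1$, then the antichains of $P$ have polynomial size.*

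*Proof.* By Lemma 7, we need only consider antichains of high points. If $G$ is empty, there are no high points. If $G$ is an antichain, the antichains in each cone have bounded size. So let $G=S_m+\mathbf 1$.

Let $A$ be an antichain of high points, and let $x$ lie in the cone of $s$. Then

$$|A(x)|<m\quad\text{or}\quad A(x)=A(s).\tag{5}$$

For otherwise $x$, together with $m$ points of $A(x)$ and one point of $A(s)\setminus A(x)$, would form a copy of $G$ in the cone. Call a high point $x$ *thin for $A$* if $0<|A(x)|<2m$.

We shall also need the following observation.

$(\ast)$ If $x,u$ are incomparable points in one cone and $|A(x)|\ge2m$, then $A(u)=A(x)$.

Indeed, otherwise (5) gives $|A(u)|<m$. Then $x$, $u$ and $m$ points of $A(x)\setminus A(u)$ form a copy of $G$.

We claim that all but polynomially many points of $A$ lie above a point thin for $A$. Let $B$ be the set of those that do not. By (5), we can thin $B$, taking for $R$ the low points.

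A copy of $T$ in the result must use two twins from some class $y\in B$, and these can only be leaves of the star. Let $x$ be the class of the root of the star, and $u$ that of the isolated point. They are incomparable, and lie in one cone of $P$. Since $x<y$, the point $x$ is not thin, so $|A(x)|\ge2m$. But $y\in A(x)\setminus A(u)$, contrary to $(\ast)$. This proves the claim.

Let $X$ be the set of minimal points among those thin for $A$. By the claim, $|A|$ exceeds $2m|X|$ by at most a polynomial. It remains to bound $|X|$.

By the claim applied to $X$, all but polynomially many points of $X$ lie above a point $w$ thin for $X$. Consider such a $w$, in the cone of $s$. It is below a member of $X$, so it is not thin for $A$, and $|A(w)|\ge2m$. A point of $X(s)\setminus X(w)$ would be incomparable with $w$ and thin for $A$, contrary to $(\ast)$. So $X(w)=X(s)$, and this set has fewer than $2m$ elements. As there are polynomially many cones, $X$ has polynomial size. ∎

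Call a point of $P$ *critical* if it is the root or, for some $i$, is maximal subject to $i\in M(x)$ or minimal subject to $i\notin M(x)$. The critical points lie in $2\ell+1$ antichains.

Suppose we delete some non-critical clusters and change the worlds in others, obeying two rules. First, the content seen from every critical cluster is unchanged. Second, a cluster $y$ receives only types that make $\Diamond_{\ge C_i}\pi_i$ true exactly for $i\in M(y)$.

Then (1) still holds, even if the altered clusters are made reflexive. Indeed, let $y$ be non-critical. If $i\in M(y)$, then $y$ is below a critical cluster that sees at least $C_i$ $\pi_i$-worlds. If $i\notin M(y)$, then $y$ is above a critical cluster that sees fewer. The new skeleton embeds in the old one, so it omits $T$. We call such a change a *redistribution*.

**Lemma 9.** *If the antichains of $P$ have polynomial size, then $\varphi$ has a model omitting $T$ with a decomposition of polynomial order.*

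*Proof.* There are polynomially many critical points. Assign to each world in a non-critical cluster the vector of its contributions to the contents seen from the critical points. Lemma 1 selects polynomially many of these worlds, with multiplicities, having the same sum.

Delete the others, and replace each selected world by the corresponding number of copies in its own cluster. This is a redistribution, and it leaves polynomially many twin classes. Take singleton blocks, and let $D_{\sigma(x)}$ be the set of clusters above $x$. ∎

The remaining crown needs larger blocks, because adding a twin can create a copy of $\mathbf 2+\mathbf 1+\mathbf 1$.

**Lemma 10.** *If $G=\mathbf 2+\mathbf 1+\mathbf 1$, then the chosen model has a decomposition of polynomial order.*

*Proof.* Since cones omit $G$, we have:

$(\dagger)$ Within a cone, a cluster above some member of an antichain is above all but at most one of its members. The same holds with "below" in place of "above".

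**Stage 1: the height is polynomial.** Suppose $y<z$ are non-critical points of $P$ with $M(y)=M(z)$, and with the same critical points below them. Gather all worlds of both classes into one cluster in the position of $z$. This is a redistribution, and it reduces the number of twin classes. So there is no such pair.

Along a chain, $M$ changes at most $\ell$ times. The set of critical points below the current point only grows. By $(\dagger)$, its intersection with an antichain inside a cone changes at most twice. By Lemma 7, the whole set therefore changes polynomially often. Since a chain has at most $2\ell+1$ critical points, chains have polynomial length.

**Stage 2: most clusters miss at most one cluster.** A *layer* is the set of all clusters of a given height in a given cone. There are polynomially many layers. For a layer $X$, let $D(X)$ be the set of clusters above some member of $X$. Say that $x\in X$ *misses* $y\in D(X)$ if $y$ is not above $x$. In that case $x$ and $y$ are incomparable.

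By $(\dagger)$, each $y$ is missed by at most one member of $X$. It follows that clusters $y,y'$ missed by different members $x,x'$ are distinct and incomparable. For we have $x'<y$, so that $y\le y'$ would give $x'<y'$, and the other direction is symmetric.

Suppose three members $x,x',x''$ of $X$ each miss something. Let $x'$ miss $y'$, let $x''$ miss $y''$, and suppose that $x$ misses two clusters $y_1,y_2$. If these are comparable, then $\{y_1,y_2,y',y''\}$ is a copy of $G$. If not, then $\{x,y',y_1,y_2\}$ is. Hence at most two members of $X$ miss more than one cluster.

Call a cluster *special* if it is low, or misses more than one cluster with respect to some layer, or belongs to two (possibly equal) layers whose intersection has at most two elements. The special clusters fall into polynomially many twin classes.

Let $x$ be non-special, and suppose it misses $y$ with respect to a layer $X$. Any other layer $X'$ containing $x$ shares a further member with $X$, and this member is below $y$. So $x$ also misses $y$ with respect to $X'$. We may therefore write $y=f(x)$, independently of the layer. The partial function $f$ increases height, and maps each cone into itself.

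**Stage 3: the blocks.** We claim that $f$ is injective on each cone. Suppose $f(x)=f(x')=y$, where $x\ne x'$ lie in one cone. Their heights differ by Stage 2, so let $x$ have the smaller height.

Let $X'$ be the layer of $x'$ in this cone. It has at least two other members $w$, all of which are below $y$. So $x$ is below none of them, and by $(\dagger)$ it is not below $x'$ either. Then $\{w,y,x,x'\}$ is a copy of $G$, a contradiction.

Take as blocks the connected components of the graph of $f$. In each block, iterating $f$ leads to one final cluster. By the claim, the members of the block that lie in a given cone form a single path. So blocks have polynomial size.

For special $x$, let $D_{\sigma(x)}$ be the set of clusters above $x$. For any other $x$, let it be $D(X)$ for a layer $X$ containing $x$. Then (4) holds. ∎

Lemmas 6 and 8–10 establish the first part of Theorem 2.

### C. Unary coding

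*Proof of Theorem 3.* Let the crown have $k$ components. Take a finite rooted model omitting $T$. It does not contain $k$ mutually incomparable two-point chains.

For each $i$, choose a minimal set $H_i$ of $\pi_i$-worlds with the following property: if $a$ $\pi_i$-worlds lie strictly above a cluster, then at least $\min(a,C_i)$ of them are in $H_i$. Call a cluster *tight* if at most $C_i$ members of $H_i$ lie strictly above it. By minimality, each member of $H_i$ lies strictly above a tight cluster.

Choose a minimal family $x_1,\dots,x_r$ of tight clusters that covers $H_i$ in this sense. For each $j$, some member of $H_i$ lies in a cluster $y_j$ that is above $x_j$ and above no other member of the family. By transitivity, the chains $x_j<y_j$ are mutually incomparable. So $r<k$, and $|H_i|<kC_i$.

Keep a $\varphi$-world and all the sets $H_i$. In each cluster that these meet, also keep, for each $i$, either $C_i$ of its $\pi_i$-worlds or all of them if there are fewer. The result is a model omitting $T$. Under unary coding, it has polynomial size. ∎

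## V. Interval orders and their relatives

It remains to treat the crowns $\mathbf 2+\mathbf 2$, $V+\mathbf 2$, $V+V$, $Y+\mathbf 1$ and $\mathbf 3+\mathbf 1$. An order that omits one of these omits $V+V$ or omits $Y+\mathbf 1$.

### A. Lower bounds

In this subsection, a *node* is a world carrying one of the levels $0,\dots,L$, where $L\ge2$. Each node also carries a numerical *address* in binary. Nodes of level $L$ are *leaves*.

We first show how to use thresholds that vary from node to node. Let $\pi$ be a propositional formula. Let $f<2^b$ be a number computable in polynomial time from the bits carried by a node, and let $f[t]$ be its $t$th binary digit. Take fresh letters $e_0,\dots,e_{b-1}$, and require that no world satisfies two of $\pi,e_0,\dots,e_{b-1}$. A node satisfying

$$\Diamond_{=2^b-1}\Bigl(\pi\vee\bigvee_t e_t\Bigr)\wedge\bigwedge_t\Diamond_{=2^t(1-f[t])}\,e_t\tag{6}$$

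sees exactly $f$ worlds satisfying $\pi$.

Conversely, suppose that some reflexive, pairwise incomparable nodes each see the right number of such worlds. We can make (6) true at all of them by adding to their clusters worlds that satisfy one letter $e_t$ and nothing else. This leaves the skeleton unchanged. The added worlds will satisfy none of the other formulas that we count. So we may prescribe variable counts at the nodes of any one level, using fresh letters each time, and we leave the added worlds implicit.

A *test* is a conjunction of at most four literals in the address bits. Let $\Gamma$ say the following of a world $w_0$.

- It is a node of level 0, and sees exactly $2^j$ nodes of level $j$, for $1\le j\le L$.
- Each node equal to or seen by $w_0$ has one level $j$, and an address below $2^j$. It sees no node of smaller level, and no node of level $j$ with a different address.
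- Let such a node have level $j<L$ and address $\alpha$. For each test $\gamma$, the number of nodes of level $j+1$ satisfying $\gamma$ that it sees equals the number of addresses $\beta<2\alpha+2$ satisfying $\gamma$.

The *standard model* $\mathfrak S$ of $\Gamma$ has one reflexive node $x_{j,\alpha}$ for each $j\le L$ and $\alpha<2^j$. This node sees the nodes $x_{j+1,\beta}$ with $\beta<2\alpha+2$, and all nodes of levels $j+2$ and above.

The sets of clusters above the clusters of $\mathfrak S$ are linearly ordered by inclusion. So $\mathfrak S$ omits $\mathbf 2+\mathbf 2$.

It also omits $\mathbf 3+\mathbf 1$. For suppose that $u$ is incomparable with all of $x<y<z$. Then these three lie on consecutive levels, and $u$ is on the level of $y$. Since $x$ sees $y$ but not $u$, the address of $u$ is larger than that of $y$. But then $u$ sees $z$.

**Lemma 11.** *Let $\Gamma$ hold at $w_0$, and suppose that the order of the clusters above $w_0$ omits $V+V$ or omits $Y+\mathbf 1$. Put $x_{0,0}=w_0$. Then, for $1\le j\le L$:*

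1. *for each $\alpha<2^j$, the world $w_0$ sees exactly one node $x_{j,\alpha}$ of level $j$ and address $\alpha$;*
2. *$x_{j-1,\alpha}$ sees $x_{j,\beta}$ if and only if $\beta<2\alpha+2$.*

*Proof.* For each $j$, the second statement follows from the first. The node $x_{j-1,\alpha}$ sees $2\alpha+2$ nodes of level $j$, and their addresses are different. The tests with one literal show that these addresses have the sum $0+1+\dots+(2\alpha+1)$. So they are the smallest ones.

For the first statement, it suffices to show that every address occurs. This is immediate for $j=1$. Assume both statements up to level $j$, and fix $k<2^{j-1}$. We show that all addresses in $I=\{4k,\dots,4k+3\}$ occur on level $j+1$.

Put $x'=x_{j,2k+1}$ and, if $k\ge1$, put $x=x_{j,2k-1}$. Let $A$ be the set of nodes of level $j+1$ seen by $x'$ but not by $x$. Let $B$ be the set of those seen by $x$ but not by $x'$. If $k=0$, read these definitions as though $x$ saw nothing. Writing a subscript $\gamma$ for the elements that satisfy a test $\gamma$, we have

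$$|A_\gamma|=|B_\gamma|+|I_\gamma|.\tag{7}$$

In particular, $A$ contains nodes $a_1,a_2$ with an even and an odd address.

We claim that all members of $B$ have the same address. Suppose that $b_1,b_2\in B$ do not. Then $k\ge1$, and so $j\ge2$. Nodes of one level with different addresses are incomparable. By transitivity, so are a member of $A$ and a member of $B$. Hence $x',a_1,a_2,x,b_1,b_2$ form a copy of $V+V$.

Moreover, $w=x_{j-1,k-1}$ sees $x$ but not $x'$. So $w,x,b_1,b_2,x'$ form a copy of $Y+\mathbf 1$. Both copies lie strictly above $w_0$, which is a contradiction.

Now let $\beta\in I$. Let $\gamma$ specify the last two bits of $\beta$. If the members of $B$ have an address other than $\beta$, add to $\gamma$ a literal that is true of $\beta$ and false of that address. Everything counted on the right of (7) then has address $\beta$, and $A_\gamma$ is non-empty.

For any literal $\lambda$ false of $\beta$, equation (7) for the test $\gamma\wedge\lambda$ shows that no member of $A_\gamma$ satisfies $\lambda$. So the members of $A_\gamma$ have address $\beta$. ∎

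Next, let the leaf with address $\beta$ carry two bit strings $s_\beta$ and $s^-_\beta$ of polynomial length.

**Lemma 12.** *There is a formula $\Gamma^+$ of polynomial size, implying $\Gamma$, with the following properties. If it holds at $w_0$ under the hypothesis of Lemma 11, then $s^-_{\beta+1}=s_\beta$ for all $\beta<2^L-1$. Conversely, it can be satisfied in $\mathfrak S$ with any strings obeying these equations.*

*Proof.* Fix a bit position $t$ and a residue $r$ modulo 4. An *$r$-pair* is a pair of leaves with addresses $\beta,\beta+1$, where $\beta\equiv r$. Let $\pi$ hold at the first member of an $r$-pair if $s_\beta[t]=1$, at the second member if $s^-_{\beta+1}[t]=0$, and nowhere else. The two bits agree exactly when the pair contains one leaf satisfying $\pi$.

Each node of level $L-1$ sees an initial segment of the leaves, and every positive even length occurs. If its segment splits no $r$-pair, we require that the node sees as many leaves satisfying $\pi$ as there are $r$-pairs in the segment.

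Each $r$-pair is the last one in such a segment, namely the one of length $\beta+2$ or $\beta+3$. By taking differences, the requirements therefore say that each $r$-pair contains one leaf satisfying $\pi$. We impose them for all $r$ and $t$. ∎

To allow for the stem, put $\psi^{(0)}=\psi$ and $\psi^{(i+1)}=q_i\wedge\Diamond(\psi^{(i)}\wedge\Box\neg q_i)$, with fresh letters $q_i$. If $\psi^{(c-1)}$ is satisfied in a frame omitting $T$, then $\psi$ holds at a world $w_0$ at the top of a chain of $c$ clusters. So no copy of $G$ lies above $w_0$.

Conversely, placing a chain below a structure that omits the disconnected forest $G$ creates no copy of $G$. Thus we may always assume the hypothesis of Lemma 11.

**Lemma 13.** *$\mathrm{Sat}(\mathcal F,T)$ is NExpTime-hard if $G$ is $\mathbf 2+\mathbf 2$, $V+\mathbf 2$, $V+V$ or $Y+\mathbf 1$.*

*Proof.* We reduce the edge-colouring problem of Section III-B. Take $L=2n+2$, so that each cell corresponds to four consecutive leaves, one for each side. Using $\Gamma^+$, we require these four leaves to carry the same admissible quadruple. Each leaf then names an edge and a colour. It remains to make the two leaves that name one edge agree on its colour.

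**Case 1:** $G$ is $V+\mathbf 2$, $V+V$ or $Y+\mathbf 1$. Take a fresh letter $o$. We require that $w_0$ sees at most $E$ $o$-worlds, that every leaf sees an $o$-world, and that all $o$-worlds seen by a leaf carry its edge and colour. Then each edge is carried by just one $o$-world, so the colours agree.

Conversely, given an admissible colouring, add to $\mathfrak S$ a level $L+1$ with one reflexive $o$-world for each edge. This world is seen by the two leaves naming the edge, and by all nodes of levels below $L$.

The roots of the two components of a copy of $V+\mathbf 2$ would have sets of clusters above them that are not nested. So both would be leaves. But a leaf has only one cluster above it. Hence the structure omits $V+\mathbf 2$, and therefore $V+V$.

In a copy of $Y+\mathbf 1$, the branching point cannot be a leaf either. So the copy would lie on three consecutive levels of $\mathfrak S$, which omits $\mathbf 3+\mathbf 1$.

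**Case 2:** $G=\mathbf 2+\mathbf 2$. Number the edges from 0, and take a fresh letter $o_d$ for each colour $d$. We require that $o_d$-worlds see no nodes. A leaf naming edge $e$ is to see exactly $e+1$ $o_d$-worlds if its colour is $d$, and exactly $e$ otherwise.

If two leaves gave different colours to one edge, each would see a world of this sort that the other does not. This would be a copy of $\mathbf 2+\mathbf 2$ above $w_0$.

Conversely, given an admissible colouring, add to $\mathfrak S$ one reflexive $o_d$-world for each edge and each colour $d$. List these worlds by edge, putting the edge's own colour first. Let each leaf see the list up to and including the first world for its edge. Let all other nodes see the whole list. The sets of clusters above clusters are still nested, so the structure omits $\mathbf 2+\mathbf 2$. ∎

**Lemma 14.** *Let $G=\mathbf 3+\mathbf 1$. Then $\mathrm{Sat}(\mathcal F,T)$ is PSpace-hard. If $c\ge2$, it is NExpTime-hard.*

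*Proof.* Take a deterministic polynomial-space machine whose halting configurations repeat forever. Choose $L$, of polynomial size, so that $2^L$ exceeds its running time. Using $\Gamma^+$, say that $s_0$ is the initial configuration, that each later $s_\beta$ is the successor of $s^-_\beta$, and that the last configuration is accepting. Since $\mathfrak S$ omits $\mathbf 3+\mathbf 1$, this proves the first statement.

Now let $c\ge2$. We reduce the tiling problem directly. Take $L=2n$, so that leaves are cells, and let each leaf carry a colour.

Let $\psi_1$ be $\Gamma^+$ together with the initial condition and the horizontal constraints. These are expressible, because each cell outside the first column knows the colour of its left neighbour. Let $\psi_2$ express the vertical constraints in the same way. It uses a second copy of $\Gamma^+$, in which the two halves of the address are exchanged, and the letters for $s^-$ and for auxiliary purposes are fresh. Put

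$$\psi=q\wedge\Diamond(\psi_1\wedge\Box\neg q)\wedge\Diamond(\psi_2\wedge\Box\neg q)\wedge\Diamond_{\le2^L}\,\mathit{leaf}.$$

Suppose $\psi^{(c-2)}$ is satisfied in a frame omitting $T$. Lemmas 11 and 12 apply to the witnesses for both $\psi_1$ and $\psi_2$. By the last conjunct, these witnesses see the same leaves. So the colours form a tiling.

Conversely, given a tiling, take two copies of $\mathfrak S$ and identify the leaves that represent the same cell. Place a chain of $c-1$ reflexive worlds below both. In a copy of $T$, the top of the stem could not lie in this chain. So the crown would lie within one copy of $\mathfrak S$, which is impossible. ∎

### B. Membership in PSpace

We use a structure theorem of Guay-Paquet [6, Section 2], which builds on [7].

A *part listing* of a finite set assigns each point a level in $\mathbb N$, and divides the points into a sequence of *parts*. Each part lies on at most two adjacent levels, and carries a bipartite graph between them. The listing defines $x<y$ to hold if one of the following applies:

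- $y$ is at least two levels higher than $x$;
- $y$ is one level higher than $x$, and lies in a later part;
- $y$ is one level higher than $x$, and is joined to $x$ within a part.

**Lemma 15** ([6], [7]). *The relations defined by part listings are exactly the finite strict partial orders that omit $\mathbf 3+\mathbf 1$.*

**Lemma 16.** *If $G=\mathbf 3+\mathbf 1$ and $c=1$, then $\mathrm{Sat}(\mathcal F,T)$ is in PSpace.*

*Proof.* A rooted frame omits $T$ exactly when it omits $\mathbf 3+\mathbf 1$. By Lemmas 2 and 15, we must decide whether $\varphi$ has a finite model whose skeleton is given by a part listing.

**Stage 1: few levels.** Let $Q_j$ be the set of indices $i$ such that at least $C_i$ $\pi_i$-worlds lie on levels $j$ and above. These sets decrease with $j$. Every cluster $x$ on level $j$ satisfies $Q_{j+2}\subseteq M(x)\subseteq Q_j$.

Suppose that $Q_j=Q_{j+4}$, and that the listing reaches level $j+2$. Then $M(x)=Q_j$ for all clusters $x$ on levels $j$, $j+1$ and $j+2$. Gather the worlds on the latter two levels, if there are any, into one reflexive cluster. Put it on level $j+1$, in a part of its own, and lower all higher levels by one.

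Worlds whose old level was below $j$ or above $j+2$ see the same worlds as before. The others still see everything whose old level was at least $j+4$, and nothing below level $j$. So (1) is preserved. Repeating this step leaves $O(\ell)$ levels.

**Stage 2: small parts.** Within a part, clusters on the same level are related in the same way to all clusters outside the part. Apply Lemma 1 to the lower level of a part. This replaces it by polynomially many clusters, each with some number of twins, and preserves its total content.

Then do the same for the upper level, preserving both its total content and the content seen from each remaining lower cluster. Throughout, retain one cluster containing a $\varphi$-world. Finally, reduce all multiplicities to at most $N$. Condition (1) is preserved, and each part now has a description of polynomial size.

**Stage 3: the algorithm.** We truncate all counts at $N$. Guess the total content of each level. Then guess the parts one at a time, from last to first. For each level, keep the content of the parts guessed so far.

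This information determines the content seen from each cluster of the current part, so (1) can be checked there. At the end, check that a $\varphi$-world has occurred, and that the accumulated contents equal the guessed totals. This procedure uses polynomial space, and the result follows from Savitch's theorem. ∎

Lemmas 14 and 16 give the second part of Theorem 2. The third part follows from Corollaries 1 and 2 together with Lemmas 13 and 14.

## VI. Conclusion

We have classified the satisfiability problem for graded modal logic, under binary coding, over the transitive frames omitting a tree whose crown is neither $V+\mathbf 1+\mathbf 1$ nor $F+\mathbf 1$. The problem is NP-complete if the crown is empty, an antichain, a star together with one point, or $\mathbf 2+\mathbf 1+\mathbf 1$. It is PSpace-complete for the tree consisting of one point below $\mathbf 3+\mathbf 1$. Otherwise it is NExpTime-complete, even in cases where it is NP-complete under unary coding. Requiring reflexivity or seriality makes no difference.

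The two excluded crowns remain open. So does the corresponding classification for frames whose clusters are single worlds. The lower bounds of Section III apply to such frames, but those of Section V use large clusters.
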